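\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mechanism}{Mechanism}[section]
\newtheorem{observation}{Observation}[section]
\newtheorem{example}{Example}[section]

\title{Strategyproof Facility Location with Private Norm Types:\\ Asymptotically Tight Deterministic Bounds\\ for Trees and General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deterministic strategyproof mechanisms that choose $k\ge2$ facilities from a finite set in order to minimize total cost. Agent locations are public, but each agent combines its $k$ distances using a private, normalized symmetric norm, called its type. For the two types max and average, Gruszecki and Anshelevich placed the optimal approximation ratio between $1.186$ and $3-2/k$. They asked for this gap to be narrowed and for larger classes of types to be understood.

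We determine the optimal ratio for norm types as $k\to\infty$: it is $2$ on lines and trees, and $3$ in general metric spaces. On a tree, one committee is a $2$-approximation for all assignments of norms to agents at once, while no mechanism beats $2-2/(k+1)$ even for max and average agents on a line. In Euclidean space of any dimension we obtain $15/7$. In general metrics, the optimal ratio for the hardest class of at most $L$ types is
\[
3-\Theta\!\left(\frac1L+\frac{\log\log k}{\log k}\right).
\]
In particular, every class of bounded size has a ratio bounded away from $3$, uniformly in $k$. Our mechanisms ignore the reported types, and we make no claims about their running time.
\end{abstract}

\section{Introduction}
A town that builds several public facilities usually knows where its residents live. It is much less likely to know how a resident weighs one long trip against several short ones. The same is true in spatial models of committee selection: a voter's position does not tell us whether the voter judges a committee by its typical member or by its most distant one. How much does this missing information cost?

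Gruszecki and Anshelevich \cite{GA} recently posed this question for agents who privately care about either the maximum or the average of their distances to the chosen facilities. They gave a deterministic strategyproof $(3-2/k)$-approximation in every metric space, and a lower bound of $1.186$ on a line. They left two problems open. The first is to narrow this gap. The second is to determine what is possible for richer classes of types, such as the $\ell$-centrum costs. We address both, and find that the answer depends strongly on the metric space.

\subsection{Individual Costs Given by Norms}
A \emph{type} is a norm $N$ on $\mathbb R^k$ that is invariant under permutations and sign changes of the coordinates, and satisfies $N(1,\dots,1)=1$. The maximum and the average of the distances are types; as in \cite{GA}, we call them the \emph{max type} and the \emph{sum type}. Other examples are the \emph{$\ell$-centrum} type, which averages the $\ell$ largest distances, and the \emph{$p$-mean} $(\frac1k\sum_j |v_j|^p)^{1/p}$ for $p\ge1$.

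\subsection{Our Model}
An instance consists of a finite set of agents $\C$ and a finite set $\F$ of distinct possible facility locations, in a metric space with distance $d$. All locations are public. A \emph{committee} is a set of $k$ members of $\F$, where $2\le k\le|\F|$. Each agent $i$ has a private type $N_i$ from a known class $\T$. Its individual cost and the social cost are
\[
cost_i(A)=N_i\big((d(i,a))_{a\in A}\big),\qquad \SC(A)=\sum_{i\in\C}cost_i(A).
\]
A \emph{mechanism} deterministically maps an instance and a profile of reported types to a committee. It is \emph{strategyproof} if no agent can ever lower its cost by a false report. It is a \emph{$\rho$-approximation} if, under truthful reports, its outcome $A$ always satisfies $\SC(A)\le\rho\,\SC(O)$ for every committee $O$. A mechanism that ignores the reports is \emph{oblivious}, and is automatically strategyproof.

\subsection{Our Contributions}
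Let $\kappa$ be the largest integer with $\kappa^\kappa\le k$, so that $\kappa=\Theta(\log k/\log\log k)$. For $L\in\{1,2,\dots,\infty\}$, put $\Lambda=\min\{L,\kappa\}$. The table summarizes our bounds. The upper bounds are achieved by oblivious mechanisms, and the lower bounds hold for all deterministic strategyproof mechanisms.

\begin{center}
\begin{tabular}{llcc}
\hline
Metric & Class of types & Lower bound & Upper bound\\
\hline
Line or tree & any class containing max and sum & $2-2/(k+1)$ & $2$\\
Euclidean & any class containing max and sum & $2-2/(k+1)$ & $15/7$\\
Arbitrary & hardest class of at most $L$ types & $3-24/\Lambda$ & $3-10^{-9}/\Lambda$\\
\hline
\end{tabular}
\end{center}

We first consider trees (Section~\ref{sec:trees}). Here we close the gap of \cite{GA} as $k\to\infty$, and show that allowing every norm is asymptotically no harder than allowing only max and sum. Our mechanism opens the $k$ facilities closest to a weighted median, whose weights depend on that median itself. For comparison, the ratio on a line is $3$ when locations are also private \cite{FFG,GA}. With different weights, the same mechanism comes within $1/7$ of the limit $2$ in Euclidean space of any dimension (Section~\ref{sec:euclid}).

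Next we consider arbitrary metrics (Section~\ref{sec:general}), where the number of types does matter. We determine the distance between the optimal ratio and $3$ up to absolute constants, which we have not optimized. The upper bound holds for every class of at most $L$ types, including the class of all $\ell$-centrum types. The lower bound uses $\ell$-centrum types whose ties are broken by a small multiple of the average distance. We also show that the optimal ratio for $p$-means tends to $3$. For max and sum agents alone in arbitrary metrics, we improve both bounds of \cite{GA} for large $k$, but we do not determine the exact ratio.

\subsection{Related Work}
Approximate mechanism design for facility location begins with Procaccia and Tennenholtz \cite{PT}, and most of it concerns private locations. For one facility chosen from a candidate set on a line, Feldman, Fiat and Golomb \cite{FFG} showed that the optimal deterministic ratio is $3$.

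The closest work to ours is \cite{GA}, whose model we extend from two norms to all symmetric norms. Our Mechanism~\ref{mech} is a reweighted version of their mechanism $Med^*$, which opens the $k$ facilities closest to the median agent. They also improve $3-2/k$ when the fraction of max agents is known, but that bound still tends to $3$. Gai, Liang and Wang \cite{GLW} study private min and sum types for two facilities on a line, with upper bounds linear in the number of agents. Public locations with private approval sets are studied, for example, in \cite{KV}.

Our upper bounds can also be read as simultaneous approximation results. Han and Anshelevich \cite{HA} find committees that are good for several max and sum objectives at once, but within each objective all agents have the same type. Chakrabarty and Swamy \cite{CS} use symmetric norms to aggregate costs across agents, whereas we have a separate unknown norm for each agent.

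Several of our ingredients are classical. The branch condition for medians on trees goes back to Goldman \cite{Goldman}, and choosing a center jointly with a scale is familiar from robust estimation \cite{Huber}. Cyclic preferences realized by distances $1$ and $3$ are a standard device in the study of metric distortion (see \cite{ABEPS} for this area).

\section{Unknown Agent Types on Trees}\label{sec:trees}
We begin with facts that hold in every metric space. Write $v^\downarrow$ for the vector $v$ sorted in nonincreasing order.

\begin{observation}\label{obs}
On nonnegative vectors, a type $N$ is nondecreasing in each coordinate, and does not increase when some coordinates are replaced by their average. In particular, it lies between the average and the maximum. Moreover, for each $v\ge0$ there are weights $\omega_1\ge\dots\ge\omega_k\ge0$ of total at most $1$ such that $N(v)=\langle\omega,v^\downarrow\rangle$ and $N(z)\ge\langle\omega,z^\downarrow\rangle$ for all $z\ge0$.
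\end{observation}

The first claims follow from symmetry and convexity. For the last, sort the absolute values of a supporting functional of $N$ at $v$. Averaging the triangle inequality over a committee $O$ now gives
\begin{equation}\label{eq:tri}
cost_i(O)+cost_j(O)\ge d(i,j)\qquad\text{for all } i,j\in\C.
\end{equation}

\paragraph{Notation:} For a point $c$, let $R(c)$ be the distance from $c$ to its $k$-th closest facility. This is continuous in $c$, and positive because $k\ge2$ and the facilities are distinct. Whenever a center $c$ has been fixed, we rescale distances so that $R(c)=1$, and write $x_i=d(i,c)$. We also write $t^+=\max\{t,0\}$.

\begin{lemma}\label{lem:closest}
Let $A$ consist of $k$ closest facilities to $c$, and let $O\ne A$ be a committee. Suppose that $0\le p\le1+x_i$, and that the average distance from $i$ to $O\setminus A$ is at least $p$. Then
\[
cost_i(A)\le1+x_i\qquad\text{and}\qquad p\cdot cost_i(A)\le(1+x_i)\,cost_i(O).
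\]
The choice $p=(1-x_i)^+$ is always allowed.
\end{lemma}
\begin{proof}
Every member of $A$ is within $1+x_i$ of $i$, which gives the first inequality. Let $v$ list the distances from $i$ to $A\cap O$. By Observation~\ref{obs},
\[
cost_i(A)\le N_i(v,1+x_i,\dots,1+x_i),\qquad cost_i(O)\ge N_i(v,p,\dots,p).
\]
The second inequality follows by monotonicity and homogeneity. Finally, every $o\in O\setminus A$ has $d(c,o)\ge1$, and so $d(i,o)\ge(1-x_i)^+$.
\end{proof}

By this lemma, an agent with $x_i\le1/3$ pays at most twice what it would pay for any other committee, whatever its type. When aiming for ratio $2$, we can therefore give such agents no influence on the center.

\begin{mechanism}\label{mech}
Let $\psi\ge0$ be a continuous function that vanishes near $0$. At a point $c$, give agent $i$ the weight $\psi_i=\psi(d(i,c)/R(c))$. Call $c$ \emph{balanced} if
\begin{itemize}
\item on a tree, each branch at $c$ (a component of the tree with $c$ removed) holds at most half of the total weight;
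\item in Euclidean space, $\sum_{i\ne c}\psi_i\,(i-c)/\|i-c\|=0$.
\end{itemize}
Mechanism $Bal_\psi$ fixes a balanced point and returns $k$ closest facilities to it, breaking all ties independently of the reports.
\end{mechanism}

Here a tree is a finite tree with edge lengths, and includes the interior points of its edges.

\begin{lemma}
Every instance on a tree has a balanced point.
\end{lemma}
\begin{proof}
Subdivide edges so that all agents are at vertices. If no vertex is balanced, let each vertex point along the edge leading into its branch with more than half the weight. There are more vertices than edges, so some adjacent vertices $v,v'$ point at each other. As $c$ moves along the edge $vv'$, the weight on the side of $v'$ minus the weight on the side of $v$ changes continuously. It is positive at $v$ and negative at $v'$. A point where it vanishes is balanced.
\end{proof}

For the rest of this section we use
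\[
\psi(x)=\big((3\min\{x,1\}-1)^+\big)^{1/3}.
\]
Fix the center $c$ and the outcome $A$ of $Bal_\psi$, a profile of types, and a committee $O\ne A$. Let $\gamma_i=cost_i(A)-2\,cost_i(O)$. As noted above, $\gamma_i\le0$ whenever $\psi_i=0$. The next lemma lets us charge a positive $\gamma_i$ to agents in any other branch, and its last step explains the cube root.

\begin{lemma}\label{lem:charge}
Let $i$ and $j$ be agents of positive weight in different branches at $c$. If $\gamma_i>0$, then $\gamma_i/\psi_i\le-\gamma_j/\psi_j$.
\end{lemma}
\begin{proof}
Write $x=x_i$, $u=cost_i(O)$, $a=\min\{x_i,1\}$ and $b=\min\{x_j,1\}$, so that $a,b\in(1/3,1]$. Let $1-e/2$ be the fraction of $O\setminus A$ that lies in the branch of $i$. A member of $O\setminus A$ is at distance at least $(1-x)^+$ from $i$ if it is in this branch, and at least $1+x$ otherwise. The analogous statement holds for $j$. Hence Lemma~\ref{lem:closest} applies to $i$ with $p=(1+x)\pi$, and to $j$ with $p=(1+x_j)\pi'$, where
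\[
\pi=1-\frac{(2-e)a}{1+a},\qquad \pi'=1-Se,\qquad S=\frac b{1+b}.
\]
Since $\gamma_i>0$, that lemma gives $\pi<1/2$ and $u<(1+x)/2<x+b$. In particular $e<1$, and so $\pi'>1/2$. By \eqref{eq:tri}, $cost_j(O)\ge x+b-u$. Therefore
\begin{equation}\label{eq:loss}
-\gamma_j\ge(2-1/\pi')(x+b-u).
\end{equation}

We now bound $\gamma_i/(x+b-u)$. If $u<(1+x)\pi$, it is at most $(1/\pi-2)u/(x+b-u)$, which increases with $u$. Otherwise it is at most $(1+x-2u)/(x+b-u)$, which decreases with $u$ because $1+x<2(x+b)$. The two bounds are thus largest at $u=(1+x)\pi$. As $b\le1$, we also have $\frac{x+b}{1+x}\ge\frac{a+b}{1+a}>\frac12>\pi$. This gives
\[
\frac{\gamma_i}{x+b-u}\le\frac{1-2\pi}{\frac{x+b}{1+x}-\pi}\le\frac{1-2\pi}{\frac{a+b}{1+a}-\pi}=\lambda\,\frac{1-Pe}{1-Qe},
\]
where all denominators are positive and
\[
\lambda=\frac{3a-1}{2a+b-1},\qquad P=\frac{2a}{3a-1},\qquad Q=\frac a{2a+b-1}.
\]
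We have $Q\ge S$, since $a(1+b)-b(2a+b-1)=(a+b)(1-b)\ge0$. We also have
\[
P-Q=\frac a{3a-1}\cdot\frac{a+2b-1}{2a+b-1}\ge S,
\]
because both factors are positive and decreasing in $a$ (as $b>1/3$), and their product at $a=1$ is $S$. It follows that
\[
\frac{1-Pe}{1-Qe}=1-\frac{(P-Q)e}{1-Qe}\le1-\frac{Se}{1-Se}=2-\frac1{\pi'}.
\]
Together with \eqref{eq:loss}, this shows that $\gamma_i\le\lambda\cdot(-\gamma_j)$. Finally, by the AM--GM inequality,
\[
\lambda=\frac{3\psi_i^3}{2\psi_i^3+\psi_j^3}\le\frac{\psi_i}{\psi_j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tree}
On a tree, $Bal_\psi$ is a $2$-approximation for every $k$ and every profile of types.
\end{theorem}
\begin{proof}
We must show that $\sum_i\gamma_i\le0$, so we may assume that some $\gamma_i$ is positive. Among the agents of positive weight, choose $i$ to maximize $h=\gamma_i/\psi_i>0$. Every agent $j$ in the branch of $i$ has $\gamma_j\le h\psi_j$. Every other agent has $\gamma_j\le-h\psi_j$, either by Lemma~\ref{lem:charge} or because its weight is zero. The branch of $i$ holds at most half of the weight, so the sum is at most $0$.
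\end{proof}

The factor $2$ cannot be lowered, even by mechanisms that use the reports.

\begin{example}\label{ex:line}
On a line, there are two agents, at $-1$ and $1$. The facilities are at $-2$, at $2$, and at $k-1$ points of $[-\epsilon,\epsilon]$, where $0<\epsilon<1/k$.
\end{example}

\begin{theorem}\label{thm:linelow}
On a line with max and sum types, no deterministic strategyproof mechanism has approximation ratio below $2-2/(k+1)$.
\end{theorem}
\begin{proof}
Suppose that both agents in Example~\ref{ex:line} report the sum type. The outcome contains $-2$ or $2$, and by symmetry we may assume that it contains $2$. The left agent then pays at least $1+2/k-\epsilon$. Let $O$ be the unique committee that omits $2$. It would cost the left agent at most $1+\epsilon$, which is less. By strategyproofness, the outcome must therefore still contain $2$ when the left agent reports max.

Now let max and sum be the true types of the left and right agent, respectively. The social cost of the outcome is at least $4-\epsilon$, while $\SC(O)\le2+2/k+2\epsilon$. Letting $\epsilon\to0$ gives the ratio $2k/(k+1)$.
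\end{proof}

\section{Unknown Agent Types in Euclidean Space}\label{sec:euclid}
Here and in the next section we use the following consequence of Brouwer's theorem, due to Hartman and Stampacchia \cite{HS}. If $K\subset\mathbb R^n$ is nonempty, compact and convex, and $G:K\to\mathbb R^n$ is continuous, then some $c\in K$ satisfies $\langle G(c),z-c\rangle\ge0$ for all $z\in K$.

Apply this to the convex hull of the agents, with $G(c)=-\sum_{i\ne c}\psi_i(i-c)/\|i-c\|$. Since $-G(c)$ is a nonnegative combination of the vectors $i-c$, we get $-\|G(c)\|^2\ge0$. Thus a balanced point exists. In this section we set $\rho=15/7$ and $\theta=4/11$, and use
\[
\psi(x)=\frac{22(11x-4)}{7(22x-7)}\qquad\text{for }\theta\le x\le1,
\]
with $\psi=0$ below $\theta$ and $\psi=22/15$ above $1$. This function is continuous and nondecreasing.

\begin{theorem}\label{thm:euclid}
In Euclidean space of any dimension, $Bal_\psi$ is a $15/7$-approximation for every $k$ and every profile of types.
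\end{theorem}
\begin{proof}
Put $c$ at the origin, let $A$ be the outcome, and let $O\ne A$. Let $\bar o$ be the centroid of $O$, and let $g$ be the average of the unit vectors $o/\|o\|$ over $o\in O\setminus A$. Agents with $x_i\le\theta$ have $cost_i(A)\le\rho\,cost_i(O)$, by Lemma~\ref{lem:closest}. For every other agent we will show that
\begin{equation}\label{eq:linear}
cost_i(A)-\rho\,cost_i(O)\le\psi_i\,\big\langle i/\|i\|,\ \theta g+\bar o\big\rangle.
\end{equation}
The right-hand sides sum to zero because $c$ is balanced, so this suffices.

Write $x=x_i$, $u=cost_i(O)$ and $\beta=\langle i/x,g\rangle\in[-1,1]$. For a fixed length $\|o\|\ge1$, the distance $\|i-o\|$ is a concave function of the cosine of the angle between $i$ and $o$. It is at least $(1-x)^+$ at cosine $1$, and at least $1+x$ at cosine $-1$. Hence Lemma~\ref{lem:closest} applies with
\[
p=\tfrac{1+\beta}2(1-x)^++\tfrac{1-\beta}2(1+x).
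\]
Since $u\ge x-\langle i/x,\bar o\rangle$, inequality \eqref{eq:linear} will follow from
\begin{equation}\label{eq:scalar}
(1+x)\min\{1,u/p\}-\rho u\le\psi(x)(\theta\beta+x-u),
\end{equation}
where the minimum is read as $1$ if $p=0$.

First take $u=p$. Both sides of \eqref{eq:scalar} are then affine in $\beta$, so we need only check $\beta=\pm1$. For $\beta=1$ and $x\le1$ there is equality, by the definition of $\psi$. For $\beta=1$ and $x>1$ the claim is $1+x\le\frac{22}{15}(x+\frac4{11})$, which is true. For $\beta=-1$ the claim is $\psi(x)\le\frac{88}{105}(1+x)$. On $[\theta,1]$ this is equivalent to $88x^2-105x+32\ge0$, which holds because the discriminant is negative. It then holds for $x>1$ too, as $\psi$ is constant there.

For $u>p$, the left side of \eqref{eq:scalar} falls at rate $\rho$ and the right side at rate $\psi(x)<\rho$. For $0\le u<p$, both sides are affine in $u$, and at $u=0$ the inequality holds because $x\ge\theta$. This proves \eqref{eq:scalar} in all cases.
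\end{proof}

\section{Unknown Agent Types in Arbitrary Metrics}\label{sec:general}
Recall that $\Lambda=\min\{L,\kappa\}$, where $\kappa$ is the largest integer with $\kappa^\kappa\le k$.

\begin{theorem}\label{thm:upper}
Let $\T$ contain at most $L$ types, where $L=\infty$ is allowed. Every instance has a committee that is a $(3-10^{-9}/\Lambda)$-approximation for all profiles from $\T$ simultaneously. Returning such a committee is a strategyproof mechanism.
\end{theorem}

Put $\eta=10^{-9}/\Lambda$ and $\delta=1000\eta$, and suppose that the theorem fails for some instance. Then every committee $A$ has a \emph{challenge}: a profile of types and a committee $O$ with $\SC(A)>(3-\eta)\SC(O)$.

The idea is to keep replacing a committee by its challenger. Each replacement greatly reduces the number of distant facilities for almost all of the agents that matter, and this cannot continue forever. The difficulty is that a challenger may have ratio far above $3$ for another profile, in which case its own challenge tells us little. We therefore repair each challenger before continuing, and must show that the repairs do not undo the progress.

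\paragraph{Notation:} Call $z\in\mathbb R^{\C}$ \emph{feasible} if $z_i+z_j\ge d(i,j)$ for all $i,j$, including $i=j$. The feasible vectors are nonnegative and form a convex set. They include the vector of distances to any facility and, by \eqref{eq:tri}, the vector of costs of any committee. Let $\clip_s(t)$ be the point of $[-s,s]$ closest to $t$. For the proof of Theorem~\ref{thm:upper}, $\psi$ equals $1$ on $[0,0.4]$, equals $2$ on $[0.45,\infty)$, and is linear in between.

\begin{lemma}\label{lem:center}
We can add a point $c$ to the metric space so that, with $\psi_i=\psi(x_i)$, every feasible $z$ satisfies $\sum_i\psi_i(z_i-x_i)\ge0$.
\end{lemma}
\begin{proof}
Let $D$ be the diameter of $\C\cup\F$. Let $K$ be the set of functions $g:\C\cup\F\to[0,D]$ with $|g(p)-g(q)|\le d(p,q)\le g(p)+g(q)$ for all $p,q$. This set is nonempty, compact and convex. Each $g\in K$ gives the distances to a (possibly new) point, and the weights of the agents at that point depend continuously on $g$. By the Hartman--Stampacchia theorem, there is such a point $c$ with $\sum_i\psi_i(g(i)-d(i,c))\ge0$ for all $g\in K$. If $z$ is feasible, then $g(p)=\min\{D,\min_i(z_i+d(i,p))\}$ belongs to $K$ and has $g(i)\le z_i$. The claim follows.
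\end{proof}

\begin{lemma}\label{lem:mix}
Let $w$ and $y$ be feasible, and let $\varphi:\mathbb R\to\mathbb R$ be odd, nondecreasing and $1$-Lipschitz. Then the vector with entries $w_i+\varphi(y_i-w_i)$ is feasible.
\end{lemma}
\begin{proof}
With $e=y-w$, we have $\varphi(e_i)+\varphi(e_j)=\varphi(e_i)-\varphi(-e_j)\ge\min\{0,e_i+e_j\}$. So the entries for $i$ and $j$ sum to at least $\min\{w_i+w_j,\,y_i+y_j\}\ge d(i,j)$.
\end{proof}

Fix $c$ as in Lemma~\ref{lem:center}, and let $A_0$ consist of $k$ closest facilities to $c$. Fix a challenge to $A_0$, and let $w_i$ be the cost of agent $i$ for the challenger. Define
\[
I=\{i:x_i>0.4\},\qquad J=\C\setminus I,\qquad m=|I|,\qquad \xi_i=|w_i-(1-x_i)|.
\]
These quantities stay fixed for the whole proof. This one challenge already makes the instance very rigid.

\begin{lemma}\label{lem:rigid}
We have $0<\sum_iw_i\le m$, $\ \sum_i\psi_i(w_i-x_i)\le\eta m$, and
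\[
\sum_{j\in J}(x_j+w_j)+\sum_{i\in I}(2-\psi_i+\xi_i)\le10\eta m.
\]
\end{lemma}
\begin{proof}
Let $\sigma_i=\psi_i(x_i-w_i)+3w_i-cost_i(A_0)$. Let $E_i$ be the term of agent $i$ in the displayed sum. We claim that $\sigma_i\ge E_i/10$.

If $w_i\ge1-x_i$, then $cost_i(A_0)\le1+x_i$ gives
\[
\sigma_i\ge(2-\psi_i)(1-2x_i)+(3-\psi_i)\xi_i.
\]
For $i\in J$ this is at least $0.2+2\xi_i$, while $E_i=1+\xi_i$. For $i\in I$ it is at least $0.1(2-\psi_i)+\xi_i$. The claim holds in both cases.

If $w_i<1-x_i$, we use $cost_i(A_0)\le w_i(1+x_i)/(1-x_i)$ from Lemma~\ref{lem:closest}. The resulting lower bound on $\sigma_i$ is affine in $w_i$ on $[0,1-x_i]$, and so is $E_i$. We have just checked the right endpoint. At $w_i=0$ the bound is $\psi_ix_i$. This equals $E_i$ for $i\in J$, and is at least $0.4\ge E_i/10$ for $i\in I$. This proves the claim.

By the definition of a challenge,
\[
\sum_i\sigma_i+\sum_i\psi_i(w_i-x_i)<\eta\sum_iw_i.
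\]
Both sums on the left are nonnegative, the second by Lemma~\ref{lem:center}. Hence $\sum_iw_i>0$ and $\sum_iE_i\le10\eta\sum_iw_i$. Since also $\sum_iw_i\le0.6m+\sum_iE_i$, we get $\sum_iw_i\le m$. The other two bounds follow.
\end{proof}

Call a committee \emph{admissible} if it contains every facility $f$ with $d(c,f)<0.9$, and none with $d(c,f)>1+\delta$. For example, $A_0$ is admissible. For the next two lemmas, fix an admissible committee $A$ and a challenge to it, with types $N_i$ and challenger $O$. Put
\[
u_i=cost_i(O),\qquad \alpha_i=1+\delta+x_i-cost_i(A)\ge0.
\]

\begin{lemma}\label{lem:budget}
If $z$ is feasible and $z_j\le w_j+u_j$ for all $j\in J$, then
\[
\sum_{i\in I}\big[\alpha_i+3(u_i-z_i)+3\xi_i\big]\le1.09\,\delta m.
\]
\end{lemma}
\begin{proof}
Let $U=\sum_{j\in J}u_j$. For $a\in A\setminus O$ and $o\in O\setminus A$, admissibility gives
\[
d(j,a)\le1+\delta+x_j\le\tfrac54(0.9-x_j)+\tfrac94x_j\le\tfrac54d(j,o)+\tfrac94x_j.
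\]
Hence $cost_j(A)\le\frac54u_j+\frac94x_j$, and by Lemma~\ref{lem:rigid} the agents of $J$ pay at most $\frac54U+23\eta m$ for $A$.

For $i\in I$ we have $1+x_i-3w_i\le2(x_i-w_i)+\xi_i\le\psi_i(x_i-w_i)+(2-\psi_i)+\xi_i$. Lemma~\ref{lem:center} gives $\sum_I\psi_i(x_i-w_i)\le\sum_Jw_j$. So $\sum_I(1+x_i-3w_i)\le10\eta m$, by Lemma~\ref{lem:rigid}. Altogether,
\[
(3-\eta)\Big(\sum_Iu_i+U\Big)<\SC(A)\le\sum_I(3w_i-\alpha_i)+\tfrac54U+(\delta+33\eta)m.
\]
This implies $\sum_Iu_i\le2m$, and therefore
\begin{equation}\label{eq:first}
\sum_I\big[\alpha_i+3(u_i-w_i)\big]+\tfrac32U\le(\delta+35\eta)m.
\end{equation}

On the other hand, Lemmas~\ref{lem:center} and~\ref{lem:rigid} give $\sum_i\psi_i(z_i-w_i)\ge-\eta m$. The agents of $J$ contribute at most $U$ to this sum. For $i\in I$, the bounds $z_i\ge0$ and $w_i\le0.6+\xi_i$ give $\psi_i(z_i-w_i)\le2(z_i-w_i)+(2-\psi_i)+\xi_i$. Thus
\[
2\sum_I(w_i-z_i)\le U+11\eta m.
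\]
Add $3/2$ times this inequality to \eqref{eq:first}, and use $3\sum_I\xi_i\le30\eta m$. The resulting bound is at most $(\delta+82\eta)m\le1.09\,\delta m$.
\end{proof}

We can now measure progress. For $i\in I$ and a committee $B$, let $b_i(B)$ be the number of $f\in B$ with $d(i,f)>x_i+0.9$. Let $Q(B)$ be the $\lceil m/20\rceil$-th largest of these numbers. Let $\mathbf 1_b$ be the vector with $b$ ones and $k-b$ zeros, and define the \emph{threshold} $\tau(N)$ of a type to be the least $b$ with $N(\mathbf 1_b)\ge0.99$.

\begin{lemma}\label{lem:step}
There are numbers $\epsilon_i\ge0$ with $\sum_{i\in I}\epsilon_i\le22\delta m$, and an admissible committee $A^+$, such that for every $i\in I$:
\begin{enumerate}
\item[(a)] if $\epsilon_i\le0.01$, then $b_i(O)\le\epsilon_i\,b_i(A)$ and $b_i(O)<\tau(N_i)\le b_i(A)$;
\item[(b)] $b_i(A^+)\le b_i(O)+0.8\,Q(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
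For $i\in I$, take the weights of Observation~\ref{obs} for $N_i$ and the distances from $i$ to $A$. Let $\Omega_i(b)$ be the sum of the first $b$ weights, and let $W_i=\Omega_i(k)\le1$. The function $\Omega_i$ is nondecreasing and concave, with $\Omega_i(0)=0$. All distances from $i$ to $A$ are at most $1+\delta+x_i$, and all but $b_i(A)$ of them are at most $0.9+x_i$. Hence
\begin{equation}\label{eq:alpha}
\alpha_i\ge(1+x_i)(1-W_i)\qquad\text{and}\qquad\alpha_i\ge0.1\,\big(1-\Omega_i(b_i(A))\big).
\end{equation}

\medskip\noindent\textbf{Part (a).} Let $s_i$ be the average over $o\in O$ of $\min\{d(i,o),x_i+0.8\}$, and let $\beta_i=u_i-s_i\ge0$. For every $i\in\C$, let $z_i$ be the average over $o\in O$ of $w_i+\clip_{0.6}(d(i,o)-w_i)$. This vector is feasible by Lemma~\ref{lem:mix} and convexity, and it satisfies $z\le w+u$. For $i\in I$, the bounds $w_i\le0.6+\xi_i$ and $x_i>0.4$ give $z_i\le s_i+\xi_i$. So Lemma~\ref{lem:budget} yields $\sum_I(\alpha_i+3\beta_i)\le1.09\,\delta m$. Define
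\[
\epsilon_i=20(\alpha_i+\beta_i)+\xi_i.
\]
Then $\sum_I\epsilon_i\le22\delta m$.

Suppose that $\epsilon_i\le0.01$. By \eqref{eq:alpha}, $\Omega_i(b_i(A))\ge0.995$, and so $\tau(N_i)\le b_i(A)$. Next apply the same weights to the sorted distances from $i$ to $O$. The largest $b_i(O)$ of these exceed their truncations at $x_i+0.8$ by at least $0.1$, so
\[
u_i\ge W_is_i+0.1\,\Omega_i(b_i(O))\ge s_i-\alpha_i+0.1\,\Omega_i(b_i(O)).
\]
Thus $\Omega_i(b_i(O))\le\epsilon_i/2$. It follows that $b_i(O)<b_i(A)$, and by concavity $b_i(O)/b_i(A)\le(\epsilon_i/2)/0.995\le\epsilon_i$. Finally, $x_i\le1+\xi_i\le1.01$, and so
\[
N_i(\mathbf 1_{b_i(O)})\le\frac{u_i}{x_i+0.9}\le\frac{x_i+0.8+\beta_i}{x_i+0.9}<0.99.
\]
This shows that $b_i(O)<\tau(N_i)$.

\medskip\noindent\textbf{Part (b).} Let $H=\{o\in O:d(c,o)>1+\delta\}$ and $h=|H|$. To form $A^+$ from $O$, first replace $H$ by $h$ members of $A_0\setminus O$. Then swap in every missing facility with $d(c,f)<0.9$, each time removing a facility with $d(c,f)\ge0.9$. This is possible since fewer than $k$ facilities have $d(c,f)<0.9$. The result is admissible. The swaps do not increase any $b_i$, so $b_i(A^+)\le b_i(O)+h$. It remains to show that $h\le0.8\,Q(A)$, and we may assume $h>0$.

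Let $\mu=h/k$ and $\lambda=\max\{\mu,3/4\}$. Let $y_i$ be the average distance from $i$ to $O\setminus H$; if $H=O$, set $y=w$. Then $y$ is feasible. Put $e_i=y_i-w_i$. Let $f_i$ be the average distance from $i$ to $H$, so that $f_i\ge1+\delta-x_i\ge w_i+\delta-\xi_i$. Since $u_i\ge\mu f_i+(1-\mu)y_i$, every $i\in I$ satisfies
\begin{equation}\label{eq:all}
u_i-w_i+\xi_i\ge\mu\delta+(1-\mu)e_i.
\end{equation}

Call $i\in I$ \emph{sensitive} if $\Omega_i(h)\ge\lambda W_i$. We have $u_i\ge tf_i+(W_i-t)y_i$ for $t=\mu W_i$, and also for $t=\Omega_i(h)$, by assigning the first $h$ weights to $H$ and averaging. For a sensitive agent this inequality therefore holds for $t=\lambda W_i$. That is,
\[
u_i\ge W_iP_i,\qquad\text{where }P_i=w_i-\xi_i+\lambda\delta+(1-\lambda)e_i.
\]
If $e_i<\delta$, then $P_i\le1-x_i+\delta\le0.7$, and \eqref{eq:alpha} gives $u_i\ge P_i-\alpha_i/2$. In this case we add twice this bound to \eqref{eq:all}. If $e_i\ge\delta$, we use \eqref{eq:all} three times. Either way, a sensitive agent satisfies
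\begin{equation}\label{eq:sens}
\alpha_i+3(u_i-w_i+\xi_i)\ge3\mu\delta+3(1-\mu)e_i+2(\lambda-\mu)(\delta-e_i)^+.
\end{equation}

Now redefine $z_i=w_i+\varphi(e_i)$, where
\[
\varphi(t)=(1-\mu)t-\tfrac23(\lambda-\mu)\clip_\delta(t).
\]
This vector is feasible by Lemma~\ref{lem:mix}, and $z_j-w_j\le(1-\mu)y_j\le u_j$ for all $j$. So Lemma~\ref{lem:budget} applies to it. Since $(\delta-t)^+\ge\delta-\clip_\delta(t)$, inequality \eqref{eq:sens} shows that each sensitive agent contributes at least $(2\lambda+\mu)\delta\ge1.5\delta$ to the sum in that lemma. By \eqref{eq:all}, each other agent of $I$ contributes at least $-2(\lambda-\mu)\delta\ge-1.5\delta$. The sum is at most $1.09\,\delta m$, so at least $m/10$ agents of $I$ are not sensitive.

At most $2200\,\delta m<m/20$ agents have $\epsilon_i>0.01$. Hence at least $m/20$ agents are not sensitive and have $\epsilon_i\le0.01$. Consider any of them. Since $\Omega_i(h)\ge\mu W_i$ by concavity, we must have $\lambda=3/4$. Thus $\Omega_i(h)<0.75$, while $\Omega_i(b_i(A))\ge0.995$. By concavity again, $h\le0.8\,b_i(A)$. It follows that $h\le0.8\,Q(A)$.
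\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Starting from $A_0$, choose a challenge to each $A_s$, with challenger $O_s$, and let $A_{s+1}=A_s^+$. By Lemma~\ref{lem:step}(a), more than $19m/20$ agents have $b_i(A_s)\ge1$. So $Q(A_s)\ge1$ for all $s$. Let $T=2\Lambda+1$. We will show that, for every $t\ge0$,
\begin{equation}\label{eq:contract}
Q(A_{t+T})\le0.9\,Q^*,\qquad\text{where }Q^*=\max_{t\le s<t+T}Q(A_s).
\end{equation}
This forces $Q(A_s)\to0$, which is a contradiction.

Call $i\in I$ \emph{good} if its values $\epsilon_i$ in steps $t,\dots,t+T-1$ sum to at most $0.01$. At most $2200\,\delta Tm<m/20$ agents are not good. It therefore suffices to show that every good agent has $b_i(A_{t+T})\le0.9\,Q^*$. Fix a good agent $i$. Write $b_s=b_i(A_s)$ and $b'_s=b_i(O_s)$, and let $\epsilon_s$ and $\tau_s$ be its value $\epsilon_i$ and the threshold of its type in step $s$.

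If $b_s\le10\,Q^*$ in one of these steps, then Lemma~\ref{lem:step} gives $b_{s+1}\le0.1\,Q^*+0.8\,Q^*$. By induction $b_{t+T}\le0.9\,Q^*$, as required.

Otherwise $b_s>10\,Q^*$ for all $t\le s<t+T$. For $t\le s\le t+T-2$ we then have $b_{s+1}\le b'_s+0.08\,b_{s+1}$, and so
\[
b_{s+1}\le1.1\,b'_s\le1.1\,\epsilon_sb_s.
\]
Multiplying these $2\Lambda$ inequalities and using AM--GM gives $1\le b_{t+2\Lambda}\le k/(2\Lambda)^{2\Lambda}$. Hence $\kappa\ge2\Lambda$. The same inequalities give $\tau_{s+2}\le b_{s+2}\le b'_s<\tau_s$ for $t\le s\le t+T-3$. So the agent has distinct types in steps $t,t+2,\dots,t+2\Lambda$, and $L\ge\Lambda+1$. Together these contradict $\Lambda=\min\{L,\kappa\}$. This proves \eqref{eq:contract}, and the theorem.
\end{proof}

Next we prove the matching lower bound. With enough types, a sequence of challenges like the one above can close up into a cycle, in which only a small group of agents loses ground at each step.

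Let $v(b)$ be the vector with $b$ threes and $k-b$ ones. A \emph{ladder of length $r\ge2$} consists of types $N_t$ and integers $0\le n_t\le k$, indexed by $t\in\mathbb Z_r$, such that:
\begin{enumerate}
\item[(i)] $N_t(v(n_{t-1}))\le1+1/r$ for every $t$;
\item[(ii)] for every $t\ne0$, we have $n_t\ge4r^2$, and $N_t(v(b))\ge3-1/r$ whenever $b\ge n_t/(2r)$.
\end{enumerate}
Call a type \emph{strict} if there is $\zeta>0$ such that, within $[1,3]^k$, raising any coordinate by $s$ raises the cost by at least $\zeta s$.

\begin{example}\label{ex:ladder}
Given a ladder, let $\F$ consist of disjoint sets $F_j$, $j\in\mathbb Z_r$, of $k$ facilities each. Number the facilities $1,\dots,kr$. There is one agent for each tuple $(g,S_0,\dots,S_{r-1})$ with $g\in\mathbb Z_r$, $S_j\subseteq F_j$ and $|S_j|=n_{j-g}$. The facilities in $\bigcup_jS_j$ are \emph{far} from this agent, and the others are \emph{near}. For a small $\epsilon>0$, the distance from the agent to facility $f$ is $3-\epsilon+\epsilon^f$ if $f$ is far, and $1+\epsilon^f$ if $f$ is near. Any two agents, and any two facilities, are at distance $2$. This is a metric, since all distances between agents and facilities lie in $[1,3]$.
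\end{example}

Including every choice of the sets $S_j$ ensures that mixing the sets $F_j$ does not help. The perturbations ensure that asking for types does not help either.

\begin{lemma}\label{lem:constant}
Suppose that the types of the ladder are strict and that $\epsilon$ is sufficiently small. In Example~\ref{ex:ladder}, a deterministic strategyproof mechanism returns the same committee for all profiles of these types.
\end{lemma}
\begin{proof}
Fix an agent and committees $A\ne B$. We show that all of the types strictly prefer the same one of the two. Take a single $\zeta$ that works for all $r$ types, and let $\epsilon<\zeta/2$. Note that changing every coordinate by at most $s$ changes a cost by at most $s$.

If $A$ has more far facilities than $B$, then it costs at least $2\zeta-2\epsilon>0$ more, and symmetrically for $B$. Suppose now that the numbers are equal. Let $f$ be the smallest facility in the symmetric difference, and say $f\in A$. Delete the terms $\epsilon^{f'}$ with $f'>f$ from all distances, which changes each cost by at most $\epsilon^{f+1}$. Up to order, the vector for $A$ is now the vector for $B$ with one coordinate raised by $\epsilon^f$. So $A$ costs at least $\zeta\epsilon^f-2\epsilon^{f+1}>0$ more than $B$.

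If a change in one agent's report changed the outcome, then the type receiving the worse outcome would gain by reporting the other type. Hence no single report changes the outcome, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ladder}
If $\T$ contains the types of a ladder of length $r$, then no oblivious mechanism has ratio below $3-8/r$. If these types are strict, the same holds for all deterministic strategyproof mechanisms.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:constant}, it is enough to find a bad profile for each fixed committee $A$ in Example~\ref{ex:ladder}. Choose $j$ with $|A\cap F_j|\ge k/r$, and give each agent $(g,S_0,\dots,S_{r-1})$ the type $N_{j-g}$. By (i), every agent pays at most $1+1/r+\epsilon$ for $F_{j-1}$.

Fix $g$ with $t=j-g\ne0$, and pick an agent with this value of $g$ uniformly at random. Then $|A\cap S_j|$ is hypergeometric. Its mean is at least $n_t/r\ge4r$, and its variance is at most its mean. By Chebyshev's inequality, it is at least $n_t/(2r)$ with probability at least $1-1/r$. So by (ii), the average cost of $A$ over all agents is at least
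\[
1+(2-1/r)(1-1/r)^2-\epsilon\ge3-5/r-\epsilon.
\]
Letting $\epsilon\to0$ gives a ratio of at least $(3-5/r)/(1+1/r)\ge3-8/r$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k$ and $L$, there is a class of at most $L$ types for which no deterministic strategyproof mechanism has ratio below $3-24/\Lambda$ in arbitrary metrics. For the class of all $p$-means, the optimal ratio of such mechanisms tends to $3$ as $k\to\infty$.
\end{theorem}
\begin{proof}
The first claim is trivial if $\Lambda\le12$. Otherwise let $r=\lfloor\Lambda/2\rfloor\ge\Lambda/3$ and $q=2r$, so that $r\le L$ and $q^{2r}\le k$. Put $n_t=q^{2t}$ for $0\le t<r$. Let $N_0$ be the sum type. For $t\ge1$, let $N_t$ be $1-\nu$ times the $q^{2t-1}$-centrum type plus $\nu$ times the sum type, for any $0<\nu\le1/q$. These types are strict. Condition (i) holds because $N_t(v(n_{t-1}))\le1+2/q$, also for $t=0$. Condition (ii) holds because $n_t\ge q^2$, and $N_t(v(b))\ge3-2\nu$ for $b\ge q^{2t-1}$. Lemma~\ref{lem:ladder} now gives the claim.

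The $p$-means with finite $p$ are strict, since their partial derivatives are continuous and positive on $[1,3]^k$. Fix any $r\ge2$. Let $N_0$ be the $1$-mean, and let $\phi_{r-1}=1/(2r)$. For $t=r-1,\dots,1$ in turn, choose $p_t\ge1$ with $3(\phi_t/(4r))^{1/p_t}\ge3-1/r$, let $N_t$ be the $p_t$-mean, and set $\phi_{t-1}=3^{-p_t}/r$. With $n_t=\lfloor\phi_tk\rfloor$, condition (i) holds. For all large $k$ we have $n_t\ge\max\{4r^2,\phi_tk/2\}$, and then (ii) holds as well. So the optimal ratio is at least $3-8/r$ for all large $k$. It is at most $3$ by Theorem~\ref{thm:upper}.
\end{proof}

Taking $\nu=0$ in this proof gives the same lower bound for unperturbed $\ell$-centrum types, but only against oblivious mechanisms.

\section{Conclusion}
For large committees and deterministic strategyproof mechanisms, private norm types cost a factor of $2$ on trees, a factor between $2$ and $15/7$ in Euclidean space, and a factor of $3$ in general metrics. On trees the whole loss is already caused by max and sum agents. In general metrics the ratio approaches $3$ only as the number of types grows, and we have determined the order of this convergence.

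Three questions remain open. The first is the exact ratio for max and sum agents in general metrics, whose supremum over $k$ is now known to be at least $2$ and strictly below $3$. The second is whether $2$ is achievable in Euclidean space. The third is whether a strategyproof mechanism can exploit the ties of unperturbed $\ell$-centrum costs to stay bounded away from $3$, which no oblivious mechanism can do.

\end{document}
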